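# Wavelet Packet Conditionals of Stationary Fields Are White and Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet score-based generative models rest on an empirical observation: given the coarse scales, the wavelet coefficients of a non-Gaussian field resemble Gaussian white noise. We prove that this becomes exact as octaves are cut into narrower bands, for every stationary, totally ergodic field of finite variance and finite entropy rate. No mixing rate, Gibbs structure or log-concavity is required. The result holds for Haar wavelet packets, for Fourier bands when the field has a power spectrum, and for all Daubechies packets under a moment condition. The normalized errors made in predicting each band from the earlier ones converge to a Gaussian white noise, and the conditional distributions become white and Gaussian in Kullback-Leibler divergence per pixel. It follows that Kolmogorov's entropy formula for Gaussian processes holds for non-Gaussian fields, with the power spectrum replaced by a nonlinear prediction spectrum. These results cover the $\varphi^4$ model at its phase transition. For randomized packets, we give an explicit rate which does not depend on the dimension.

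## 1 Introduction

Multiscale generative models synthesize an image from coarse to fine scales. The Wavelet Score-based Generative Model (WSGM) of Guth et al. (2022) draws the normalized wavelet coefficients $\bar x_j$, given the coarse image $x_j$, with a short reverse diffusion. Its authors attribute its speed to the conditional distributions $p(\bar x_j|x_j)$ being close to Gaussian white noise. They prove their complexity bound for Gaussian fields, and observe the same behavior on the critical $\varphi^4$ model and on natural images. They name the need for nearly white Gaussian conditionals as a main limitation of the method.

This raises the question of which fields have such conditionals. One might expect only perturbations of Gaussian fields to qualify. A narrow-band coefficient averages many pixels, which suggests a central limit theorem. But it is conditioned on the exact values of a positive fraction of all degrees of freedom. This conditioning destroys the independence properties on which central limit theorems rely, even when the pixels are independent.

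We show that the phenomenon is nevertheless universal once each octave is subdivided. The key idea is to treat the position of a band in the coarse-to-fine order as a time. The errors made in predicting each band from the earlier ones then converge to the increments of a martingale. Translation invariance in space forces the quadratic variation of this martingale to be deterministic, and Lévy's theorem makes it Gaussian.

Section 2 defines the factorization over narrow bands. Section 3 states the results, and Section 4 applies them to the $\varphi^4$ model. The contributions are:

- A theorem showing that the innovations across bands of a non-Gaussian field converge to a Gaussian white noise (Theorem 1), and an exact formula for its entropy rate in terms of least-squares prediction errors (Theorem 2).
- A proof that the conditional distributions become white and Gaussian in the error metric of Guth et al. (2022). One Gaussian draw per band then reaches any fixed error, at a cost linear in the image size (Theorem 3).
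- Versions which are uniform across scales, for fields with a scaling limit (Corollary 4) and, with an explicit rate, for randomized packets (Theorem 5).

## 2 Conditional Factorization over Narrow Bands

### 2.1 Stationary Fields and Band Decompositions

**Stationary fields.** Throughout, $x=(x(u))_{u\in\mathbb Z^n}$ is a real, centered, stationary field of finite variance. We assume that it is ergodic under each sublattice $2^k\mathbb Z^n$, which holds for any mixing field. Let $\Lambda=\{0,\dots,L-1\}^n$ and $d=L^n$, and let $p_L$ be the law of $x_\Lambda$. By subadditivity, the differential entropy rate exists:
$$h(x)=\lim_{L\to\infty}d^{-1}h(x_\Lambda)=\inf_L d^{-1}h(x_\Lambda)\in[-\infty,\infty).$$

**Wavelet packets.** Let $g_0,g_1$ be real, finitely supported conjugate mirror filters. Their Fourier transforms satisfy $|m_0|^2+|m_1|^2=2$ and $|m_1(\theta)|=|m_0(\theta+\pi)|$. We assume that $m_0$ vanishes only at $\pi$, as it does for Haar and all Daubechies filters. For $a\in\{0,1\}^n$, let
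$$S_af(u)=\sum_v\prod_{i=1}^n g_{a_i}(v_i-2u_i)\,f(v).$$
Then $S_aS_{a'}^\top=\delta_{aa'}\mathrm{Id}$ and $\sum_aS_a^\top S_a=\mathrm{Id}$. The wavelet transform iterates these operators on the low-pass output $S_0x$ only. Wavelet packets iterate them on every output (Coifman et al., 1992).

A *band* of depth $k$ is a word $b=a_1\dots a_k$. Its coefficients, projector and weight are
$$x_b=S_bx=S_{a_k}\cdots S_{a_1}x,\qquad \Pi_b=S_b^\top S_b,\qquad w_b=2^{-nk}.$$
The set $\mathcal B_k$ of bands of depth $k$ is ordered lexicographically, with the letter $0$ first. Up to normalization, the words beginning with $0^j$ carry $x_j$, and those beginning with $0^{j-1}a$, $a\ne0$, carry $\bar x_j$. Conditioning each band on the earlier ones therefore refines the WSGM factorization.

**Fourier bands.** We also consider ordered finite partitions $(\Delta_b)_{b\in\mathcal B_k}$ of the frequency torus into symmetric sets of positive measure and negligible boundary. Each partition refines the previous one and respects its order. Together, they must separate $\omega$ from every $\omega'\neq\pm\omega$, outside a null set. Here $\Pi_b$ is the Fourier multiplier $1_{\Delta_b}$, and $w_b$ is the normalized measure of $\Delta_b$.

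Our results hold in each of three settings.

- **(H)** The bands are Haar packets. There is no further assumption.
- **(F)** The bands are Fourier bands, and $x$ has a spectral density.
- **(D)** The bands are packets for any of the filters above. For each $j$, the variables $x_b(0)^2$ are uniformly integrable over the words $b$ of length at least $j$ which do not begin with $0^j$.

In (D), it suffices to bound a moment of order larger than $2$ within each octave. The bound may depend on the octave.

### 2.2 Prediction Spectrum

The *innovation* of a band is the error of its best nonlinear prediction from the earlier bands of the same depth:
$$r_b=\Pi_bx-\mathbb E[\Pi_bx\mid \Pi_{b'}x,\ b'<b].$$
Let $v_b$ be its variance per coefficient, that is, the spatial average of $\mathbb E[r_b(u)^2]$ divided by $w_b$. For packets, $v_b=\mathbb E\,\mathrm{Var}(x_b(0)\mid x_{b'},\,b'<b)$.

We assign to the bands of $\mathcal B_k$ consecutive intervals $(b^-,b^+]$ of length $w_b$, which partition $(0,1]$. Define
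$$V_k(t)=v_b\ \text{ for }t\in(b^-,b^+],\qquad H_k=\frac12\sum_{b\in\mathcal B_k}w_b\log(2\pi e\,v_b).$$
When all the $v_b$ are positive, the normalized innovation field is
$$\xi_k=\sum_{b\in\mathcal B_k}v_b^{-1/2}\,r_b .$$

## 3 White Gaussian Conditionals

### 3.1 Innovations and Entropy

A packet decomposition depends on the origin of the dyadic grid. In the first theorem, this origin is drawn uniformly at random, as specified in Appendix B, so that $\xi_k$ is stationary.

**Theorem 1.** *Assume (H), (F) or (D), and $h(x)>-\infty$. Then all the $v_b$ are positive, and $\xi_k(u)$ converges in $L^2$ to a field $\xi(u)$ of independent standard Gaussian variables. Given the origin of the grid, for every band $b$ of any depth, $\Pi_b\xi$ is a function of the bands of $x$ up to $b$, and is independent of the bands of $x$ before $b$.*

Appendix B constructs $\xi$, and Appendices C and D identify its law. The theorem has the following entropic counterpart.

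**Theorem 2.** *Assume (H), (F) or (D). Then $V_k$ converges almost everywhere to an integrable function $V$, the sequence $H_k$ is nonincreasing, and*
$$h(x)=\lim_{k\to\infty}H_k=\frac12\int_0^1\log\big(2\pi e\,V(t)\big)\,dt. \tag{1}$$
*This includes the case $h(x)=-\infty$.*

We call $V$ the *prediction spectrum*. The Fourier bands of a Gaussian field are independent, so its prediction spectrum is its power spectrum $P$, reparametrized by $t$. Equation (1) is then Kolmogorov's formula (Kolmogorov, 1956). For a non-Gaussian field, the bands are uncorrelated but can be predicted nonlinearly, and $V\le P$.

The inequality $h(x)\le H_k$ only says that Gaussians maximize entropy. The content of (1) is the reverse inequality in the limit. The whole entropy deficit of $x$, relative to the Gaussian field with the same spectrum, is explained by conditional *means*. Non-Gaussian conditional shapes, fluctuating conditional variances and dependencies within a band all contribute nothing in the limit.

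### 3.2 Generation with One Step per Band

**Local Gaussian cascade.** A *local predictor* $\psi_b$ is a Lipschitz function of finitely many neighboring samples of the bands before $b$. Applied at every position, it gives a prediction $\mu_b$ of the band $b$. Let $\hat v_b\ge v_b$ be its mean squared error, normalized like $v_b$.

For $L$ a multiple of $2^k$, we define a distribution $q_L$ on $\mathbb R^\Lambda$ by drawing the periodized bands in order:
$$x_b=\mu_b(x_{<b})+\hat v_b^{1/2}Z_b,\qquad Z_b\sim\mathcal N(0,\mathrm{Id}). \tag{2}$$
For Fourier bands, $x_b$ stands for the band-passed image, and both terms of (2) are projected on the band.

**Theorem 3.** *Assume (H), (F) or (D), and $h(x)>-\infty$. Then*
$$\limsup_{L\to\infty}\frac1d\,\mathrm{KL}(p_L\,\|\,q_L)\le E_k+E_\psi,\qquad E_k=H_k-h(x),\qquad E_\psi=\frac12\sum_{b\in\mathcal B_k}w_b\log\frac{\hat v_b}{v_b}.$$
*The error $E_k$ decreases to $0$, and the infimum of $E_\psi$ over local predictors is $0$. Hence, for any $\varepsilon>0$, there are a depth $k$ and local predictors, independent of $L$, such that for all large $L$*
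$$\frac1d\,\mathrm{KL}(p_L\,\|\,q_L)=\frac1d\sum_{b\in\mathcal B_k}\mathbb E\,\mathrm{KL}\big(p_L(x_b\,|\,x_{<b})\,\big\|\,\mathcal N(\mu_b,\hat v_b\,\mathrm{Id})\big)\le\varepsilon. \tag{3}$$

Theorems 2 and 3 are proved in Appendix E. Equation (3) is the premise of WSGM, stated for the true conditional distributions of the data. For packets, sampling (2) takes $d$ evaluations of local predictors and one inverse packet transform, so its cost is $O(d)$. Training reduces to one least-squares regression per band.

The theorem also describes the conditional scores. Let $p_t$ be the conditional law of $(x_b-\mu_b)/\hat v_b^{1/2}$ after a time $t$ of the Ornstein-Uhlenbeck noising used in WSGM. The entropy dissipation identity reads
$$\int_0^\infty\mathbb E_{p_t}\|\nabla\log p_t(y)+y\|^2\,dt=\mathrm{KL}\big(p_0\,\|\,\mathcal N(0,\mathrm{Id})\big).$$
By (3), the scores are close to the score $-y$ of white noise, in this integrated sense and per pixel.

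**Related work.** Gaussian behavior of conditioned wavelet coefficients was observed in images by Wainwright and Simoncelli (1999). Wavelet conditionals sample physical fields efficiently in numerical studies (Marchand et al., 2022; Bandini et al., 2026). Narrowing the bands with wavelet packets was proposed by Guth et al. (2023), and pursued by Lempereur and Mallat (2024). For scalar potential energies, Guth et al. (2023) prove log-concavity of the highest-frequency conditional. Their extension to later bands relies on a self-similarity ansatz.

The closest theorem is due to Ma et al. (2024). For independent, identically distributed inputs with added Gaussian noise, they show that almost all successive conditionals of the Hadamard transform become Gaussian. This is an independent case of (H). Their proof compares two independent copies at each level of the transform, which is not possible for dependent fields, longer filters or Fourier bands. Ye et al. (2026) weaken the regularity needed in the underlying conditional limit theorem. For stationary processes, central limit theorems for Fourier and packet coefficients are known without conditioning (Peligrad and Wu, 2010; Atto and Pastor, 2010).

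Bounds on the discretization error of diffusions which are linear in the dimension are also known (Benton et al., 2024; Conforti et al., 2025). They control the sampler, and do not describe the conditional distributions.

Our proofs borrow several ideas. Following a martingale along the tree of bands comes from polarization (Arıkan, 2009). Identifying innovations by Lévy's theorem is classical in filtering (Kailath, 1968). That ergodicity can force a spectral process to be Gaussian goes back to Foiaș and Strătilă (1968). Lemma 8 is a form of the Wasserstein continuity of entropy of Polyanskiy and Wu (2016). Theorem 5 combines a result of Reeves (2017) with the one-measurement-at-a-time method of Reeves and Pfister (2019).

### 3.3 Uniformity across Scales

The terms in (3) are nonnegative. At each fixed scale $j$, the error per coefficient of $\bar x_j$ thus also tends to $0$. We now give two conditions under which the same number of bands serves at every scale.

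**Fields with a scaling limit.** We write $E_k(y)$ for the error $E_k$ of a field $y$, computed with Haar packets.

**Corollary 4.** *Let $x_j$ be the normalized Haar coarse fields of $x$, and suppose that they have finite entropy rates. Suppose that their finite-dimensional distributions, variances and entropy rates converge to those of a field $x_\infty$ which satisfies the assumptions of Section 2.1, with $h(x_\infty)>-\infty$. Then $\sup_jE_k(x_j)\to0$ as $k\to\infty$.*

The limit $x_\infty$ need not be Gaussian. In particular, the corollary applies to every mixing fixed point of block averaging with finite variance and finite entropy rate.

**Randomized packets.** With fixed filters, there is no rate of convergence which holds for all fields. Indeed, the packets of a Gaussian field with spectrum $P(2^K\omega)$ are independent and have equal variances up to depth $K$. Hence $E_K=E_0$, however large $K$ is. Randomizing the packets removes this obstruction, and also the need for stationarity.

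Let $(\bar x,y)$ be any random pair with $\bar x\in\mathbb R^d$, for instance $(\bar x_j,x_j)$. Define
$$\Gamma=\frac1d\,\mathbb E\|\bar x-\mathbb E[\bar x|y]\|^2,\qquad \mathcal I=\frac1d\,\mathbb E\|\nabla_{\bar x}\log p(\bar x|y)\|^2,\qquad \kappa=\Gamma\,\mathcal I .$$
For a Gaussian pair, $\kappa$ is at most the condition number of the conditional covariance.

Let $M$ divide $B$, and $B$ divide $d$. Split the coordinates into patches of size $B$, and rotate the patches by independent uniform orthogonal matrices, denoted collectively by $O$. The $m$-th band consists of the $m$-th group of $B/M$ coordinates of every rotated patch.

**Theorem 5.** *Assume that $\Gamma$ and $\mathcal I$ are finite. There is a model $q_O(\bar x|y)$ in which each of the $M$ bands is Gaussian given $y$ and the earlier bands, with independent coordinates and one variance per patch, such that*
$$\frac1d\,\mathbb E_{O,y}\,\mathrm{KL}\big(p(\cdot|y)\,\|\,q_O(\cdot|y)\big)\le\frac{\log\kappa}{2M}+C\,\kappa^{1/2}B^{-1/16},$$
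*where $C$ is a universal constant.*

An error $\varepsilon$ is thus reached with $O(1+\varepsilon^{-1}\log\kappa)$ bands, and patches of size polynomial in $\kappa/\varepsilon$. Neither depends on $d$. The proof is in Appendix F.

## 4 The $\varphi^4$ Model at Every Temperature

The $\varphi^4$ model has the energy
$$U(x)=\frac\beta2\sum_{\{u,v\}:\,|u-v|=1}(x(u)-x(v))^2+\sum_u(x(u)^2-1)^2,\qquad\beta>0.$$
Let $x$ be its plus state on $\mathbb Z^n$, which is stationary and mixing, with finite moments. We check the assumptions of Section 2.1 for $x-\mathbb Ex(0)$.

**Entropy.** The conditional law of $x(0)$ given all other sites has mean Fisher information $\mathcal I=2n\beta+12\,\mathbb E[x(0)^2]-4$. The chain rule and the inequality of Stam (1959) give $h(x)\ge\frac12\log(2\pi e/\mathcal I)>-\infty$. This is all that (H) requires.

**Moments.** On even tori, Gaussian domination (Fröhlich et al., 1976) gives
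$$\mathbb E\,e^{\langle f,x\rangle}\le \exp\big(C_\beta\langle f,(-\Delta)^{-1}f\rangle\big)\quad\text{when }\sum_uf(u)=0.$$
Translation-invariant Gibbs states are mixtures of the plus and minus states (Gunaratnam et al., 2022). The torus measures therefore converge to their even mixture, and the bound holds in the plus state up to a factor $2$.

The spectral measure is thus absolutely continuous away from $0$. After centering, ergodicity excludes an atom at $0$, which gives (F). A packet whose first $j$ letters form a word $c\ne0^j$ has a Fourier transform $m_c(\omega)\hat f(2^j\omega)$, where $\|f\|=1$ and $m_c$ is a trigonometric polynomial vanishing at $0$. Since $|m_c(\omega)|^2/|\omega|^2$ is bounded, these packet coefficients are uniformly sub-Gaussian. This gives (D).

Theorems 1 to 3 thus hold in every dimension and at every $\beta$. This includes the two-dimensional critical point with Daubechies filters, which is the case studied numerically by Guth et al. (2022).

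## 5 Discussion

White Gaussian conditionals are not a special property of a class of images or physical fields. For sufficiently narrow bands, they follow from stationarity, ergodicity, finite variance and finite entropy. What distinguishes one field from another is the number of bands it needs, and the complexity of its conditional means.

Errors are measured per coefficient, as in Guth et al. (2022), so they do not control the total variation distance of a whole image. We do not claim that one band per octave is enough, and we do not bound the number of samples needed to learn the predictors. For the critical $\varphi^4$ model, our results hold per pixel and at each fixed scale. Uniformity over all scales would follow from the hypothesis of Corollary 4, or from a uniform bound on $\kappa$ in Theorem 5. We have not proved either for that model.

## A Organization of the Appendices

Appendices B and C prove the conclusions of Theorem 1 under the assumption that $V>0$ almost everywhere. Appendix D proves a lemma which is needed only in setting (D). Appendix E shows that $h(x)>-\infty$ implies $V>0$ almost everywhere, and proves Theorems 2 and 3 and Corollary 4. Appendix F proves Theorem 5 and is independent of the others.

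## B Construction of the Innovation Field

**Random origin.** For packets, let $z$ be a uniform $n$-tuple of $2$-adic integers, independent of $x$. Thus $z \bmod 2^k$ is uniform for every $k$. Translations act by $\tau^u(x,z)=(x(\cdot+u),z+u)$. In setting (F), there is no $z$.

This action is ergodic. Indeed, the conditional expectation of an invariant function given $(x,z\bmod2^k)$ is invariant. On each residue class of $z$, it is a $2^k\mathbb Z^n$-invariant function of $x$, hence a constant. Translations permute the classes, so these constants agree. We conclude by letting $k\to\infty$.

We identify a random variable $g$ with the stationary field $g(u)=g\circ\tau^u$. Let $\mathcal H$ be the space $L^2$, with $\|g\|^2=\mathbb E|g(0)|^2$. In setting (F), $\mathcal H$ is the closed subspace of fields which have a spectral density.

For packets, $\Pi_b(u,v)$ now denotes the kernel of the projector evaluated at $(u+z,v+z)$. It depends only on $z\bmod 2^k$. By stationarity, the $\Pi_b$, $b\in\mathcal B_k$, are mutually orthogonal projections of $\mathcal H$ which sum to the identity.

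**Two commuting families of projections.** If $t$ is an endpoint of the intervals of depth $k$, let $\Pi_t=\sum_{b\in\mathcal B_k,\,b^+\le t}\Pi_b$. This does not depend on $k$. Endpoints are dense in $[0,1]$, because $\max_bw_b\to0$.

Let $\mathcal F_t$ be the $\sigma$-field generated by $z$ and the field $\Pi_tx$, and let $\mathsf E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. These $\sigma$-fields increase with $t$. Each is translation invariant and contains $z$. Hence $\mathsf E_t$ commutes with translations and with multiplication by functions of $z$. It therefore preserves $\mathcal H$ and commutes with every $\Pi_b$.

We have $r_b=\Pi_b(\mathrm{Id}-\mathsf E_{b^-})x$ and $\|r_b\|^2=w_bv_b$. If $c$ is a descendant of $b$, then $r_c=\Pi_c(\mathrm{Id}-\mathsf E_{c^-})r_b$ is an orthogonal projection of $r_b$. Thus
$$\langle r_b,r_c\rangle=w_cv_c,\qquad\sum_{c\text{ child of }b}w_cv_c\le w_bv_b. \tag{4}$$
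So $V_k$ is a nonnegative supermartingale on $(0,1]$. It converges almost everywhere to an integrable $V$, and $v_b$ is at least the mean of $V$ on $(b^-,b^+]$.

**Convergence.** Assume from now on that $V>0$ almost everywhere. Then all the $v_b$ are positive, and $\|\xi_k\|=1$. By (4), for $l\ge k$,
$$\langle\xi_k,\xi_l\rangle=\int_0^1\sqrt{V_l/V_k}\;dt .$$
By Fatou's lemma, the lower limit of this integral as $k,l\to\infty$ is at least $1$. So $\xi_k$ is a Cauchy sequence in $\mathcal H$. Let $\xi$ be its limit.

The innovation $r_b$ is $\mathcal F_t$-measurable if $b^+\le t$, and $\mathsf E_tr_b=0$ if $t\le b^-$. Passing to the limit gives, for every endpoint $t$ and every band $b$,
$$\mathsf E_t\,\xi=\Pi_t\,\xi,\qquad\|\Pi_b\xi\|^2=w_b. \tag{5}$$
In particular, $\Pi_b\xi$ is $\mathcal F_{b^+}$-measurable.

## C The Innovation Field Is a Gaussian White Noise

**Proposition 6.** *Assume that $V>0$ almost everywhere. For every finitely supported $f$ and all endpoints $s<t$,*
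$$\mathbb E\big[e^{i\langle f,(\Pi_t-\Pi_s)\xi\rangle}\,\big|\,\mathcal F_s\big]=e^{-\frac12\langle f,(\Pi_t-\Pi_s)f\rangle},$$
*where the inner products are sums over $\mathbb Z^n$.*

Taking $(s,t)=(0,1)$ shows that $\xi$ is a standard white noise independent of $z$. Taking $(s,t)=(b^-,b^+)$ shows that $\Pi_b\xi$ is independent of $\mathcal F_{b^-}$ given $z$. These are the remaining claims of Theorem 1.

### C.1 Reduction to the Quadratic Variation

Extend the filtration to a right-continuous one on $[0,1]$. Let $M_t(u)$ be the càdlàg martingale with terminal value $\xi(u)$. By (5), $\Pi_t\xi$ is continuous in $L^2$, so $M_t(u)=\Pi_t\xi(u)$ at every endpoint. Let $Q_t(u,v)=[M(u),M(v)]_t$ be the quadratic covariation. For an endpoint $t$,
$$Q_t(u,v)=\lim_{k\to\infty}\sum_{b\in\mathcal B_k,\ b^+\le t}\Pi_b\xi(u)\,\Pi_b\xi(v) \tag{6}$$
in probability (Protter, 2005, Chapter II). In particular, $Q_t(u,v)\circ\tau^p=Q_t(u+p,v+p)$.

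We use two standard facts. The covariation is continuous from $L^2\times L^2$ to $L^1$. Also, if a family of martingales has uniformly integrable squared terminal values, then their quadratic variations are uniformly integrable. To see the latter, split each terminal value into a bounded part and a part which is small in $L^2$, and apply Burkholder's inequality to the bounded part.

We prove below, in each setting, that for all endpoints $t$ and all $u,v$,
$$Q_t(u,v)=\Pi_t(u,v),\qquad\text{and}\qquad\max_{b\in\mathcal B_k}\Pi_b(u,u)\to0\ \text{ almost surely}. \tag{7}$$
The nondecreasing process $Q_t(u,u)$ is then continuous, so $M(u)$ has no jumps. By Itô's formula, $\exp(i\langle f,M_t\rangle+\frac12\langle f,Q_tf\rangle)$ is a bounded martingale. Since $Q$ depends only on $z$, Proposition 6 follows.

In settings (H) and (F), we have $\Pi_b(u,u)=w_b$, so only the first part of (7) needs a proof.

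### C.2 Haar Packets

On each dyadic block of side $2^k$, the range of $\Pi_b$, $b\in\mathcal B_k$, consists of the multiples of one vector of signs. Hence $|\Pi_b\xi|$ is constant on each block. Almost surely, two given sites lie in the same block for all large $k$. By (6), $Q_t(u,u)$ does not depend on $u$. It is therefore translation invariant, and by ergodicity it equals its mean $t$.

Now let $u,v$ lie in the same block of depth $k$, and let $c\in\mathcal B_k$. For all descendants $b$ of $c$, we have $\Pi_b\xi(v)=\pm\Pi_b\xi(u)$, with the same sign $\Pi_c(u,v)/w_c$. The increment of $Q(u,v)$ on $(c^-,c^+]$ is thus $\Pi_c(u,v)$. This proves (7).

### C.3 Fourier Bands

The spectral density of $\xi$ is even, and by (5) it has mean $1$ on every band. The bands generate the symmetric Borel sets up to null sets, so this density equals $1$.

Let $\mathbb D=(0,\pi)\times(-\pi,\pi]^{n-1}$, and let $\eta$ be the image of $\xi$ by the multiplier $1_{\mathbb D}$. Then $\xi=\eta+\bar\eta$ and $\mathsf E_t\eta=\Pi_t\eta$. Let $N(u)$ be the complex martingale with terminal value $\eta(u)$.

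Let $\omega_b$ be the barycenter of $\Delta_b\cap\mathbb D$, and set $\omega_k(t)=\omega_b$ on $(b^-,b^+]$. By martingale convergence, $\omega_k(t)$ tends almost everywhere to a function $\omega(t)$, which is uniformly distributed on $\mathbb D$ when $t$ is uniform. Moreover, with $d\omega$ the normalized Lebesgue measure,
$$\sum_{b\in\mathcal B_k}\mathbb E\big|\Pi_b\eta(u)-e^{i\omega_b\cdot u}\,\Pi_b\eta(0)\big|^2=\sum_{b\in\mathcal B_k}\int_{\Delta_b\cap\mathbb D}|e^{i\omega\cdot u}-e^{i\omega_b\cdot u}|^2d\omega\longrightarrow0 .$$
In other words,
$$N_t(u)=\lim_{k\to\infty}\int_0^te^{i\omega_k(s)\cdot u}\,dN_s(0)\quad\text{in }L^2. \tag{8}$$

The integrand has modulus $1$, so $[N(u),\bar N(u)]_t$ does not depend on $u$. By ergodicity, it equals its mean $t/2$. The increments of $[N(0),N(0)]$ are bounded in modulus by those of $[N(0),\bar N(0)]$. Hence $[N(0),N(0)]_t=\int_0^t\zeta_s\,ds$ with $|\zeta_s|\le1/2$. Equation (8) now gives
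$$[N(u),\bar N(v)]_t=\frac12\int_0^te^{i\omega(s)\cdot(u-v)}ds,\qquad[N(u),N(v)]_t=\int_0^te^{i\omega(s)\cdot(u+v)}\zeta_s\,ds .$$

Take $v=u$ in the second identity. For almost every $s$, it gives $\zeta_s\circ\tau^u=e^{2i\omega(s)\cdot u}\zeta_s$ for all $u$. Translations have at most countably many eigenvalues on the separable space $L^2$, and the law of $\omega(s)$ has no atoms. Hence $\zeta_s=0$ for almost every $s$, and
$$Q_t(u,v)=\int_0^t\cos\big(\omega(s)\cdot(u-v)\big)\,ds=\Pi_t(u,v).$$

### C.4 Compactly Supported Filters

**A trace identity.** Let $\mathbb E_k$ be the expectation conditioned on $z\equiv0\bmod2^k$. Let $\mathbb A_k$ denote $\mathbb E_k$ followed by the uniform average over $b\in\mathcal B_k$. For a kernel $K$, write $K_b=S_bKS_b^\top$. If $K$ has integrable entries and $K(u,v)\circ\tau^p=K(u+p,v+p)$, then
$$\mathbb E\,K(0,0)=\mathbb A_k\,K_b(0,0). \tag{9}$$
Indeed, both sides equal the trace per site of the periodic kernel $\mathbb E_kK$, computed in two orthonormal bases. Taking $K=gg^\top$ gives $\mathbb A_k|S_bg(0)|^2=\|g\|^2$ for $g\in\mathcal H$.

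Write $Q=Q_1$. The filters have finite support, so we may apply them inside the limit (6). This gives $Q_t=\Pi_tQ$. Under $\mathbb E_k$, it also gives $S_bQS_{b'}^\top=0$ for distinct $b,b'\in\mathcal B_k$. Moreover, $Q_b(0,0)$ is the quadratic variation of the martingale with terminal value $S_b\xi(0)$. By (5) and (9), $\mathbb E_kQ_b(0,0)=1$.

**Uniform integrability.** We claim that $Q_b(0,0)$ is uniformly integrable under the family $(\mathbb A_k)_k$. It suffices to prove this for $S_b\xi(0)^2$. Since $\|\xi_k-\xi\|\to0$, it suffices to prove it for the squares of
$$S_b\xi_k(0)=v_b^{-1/2}\big(x_b(0)-\mathbb E[x_b(0)|\mathcal F_{b^-}]\big).$$
For each $b$, this variable has second moment $1$.

Fix $\varepsilon>0$, and choose $j$ with $2^{-nj}<\varepsilon$. Since $\inf_kV_k>0$ almost everywhere, there is $\iota>0$ such that, at every depth, the proportion of bands with $v_b<\iota$ is below $\varepsilon$. For $k\ge j$, these bands and those beginning with $0^j$ contribute at most $2\varepsilon$ to the second moment. On the other bands, the squares are uniformly integrable by (D) and the conditional Jensen inequality. This proves the claim.

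**Identification of $Q$.** Fix $r\in\mathbb Z^n$ and a bounded function $f$ of $(x,z\bmod2^{k_0})$. Let $F(u,v)=1_{v=u+r}\,f\circ\tau^u$. For $k\ge k_0$, set $\alpha_b=\mathbb E_kF_b(0,0)$. Since $Q$ is block diagonal, $(FQ)_b=F_bQ_b$. Applying (9) to $FQ$ gives
$$\mathbb E[f\,Q(r,0)]=\mathbb A_k\,\alpha_b+\mathbb A_k\sum_v(F_b-\alpha_b\mathrm{Id})(0,v)\,Q_b(v,0).$$

By (9), the first term equals $1_{r=0}\,\mathbb Ef$. In the second term, the number of nonzero summands and the entries of $F_b$ are bounded uniformly in $k$. By Lemma 7 below, the entries of $F_b-\alpha_b\mathrm{Id}$ tend to $0$ in probability under $\mathbb A_k$. The variables $|Q_b(v,0)|\le\frac12(Q_b(0,0)+Q_b(v,v))$ are uniformly integrable. The second term therefore tends to $0$.

As $f$ and $k_0$ are arbitrary, $Q=\mathrm{Id}$, and hence $Q_t=\Pi_t$.

Finally, apply Lemma 7 to a diagonal matrix $F$ of independent random signs. Then $\alpha_b=0$, and the quantity which tends to $0$ in that lemma equals $\mathbb E\sum_{b\in\mathcal B_k}\Pi_b(0,0)^2$. Since $\max_b\Pi_b(0,0)$ is nonincreasing in $k$, it tends to $0$ almost surely. This proves (7). ∎

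## D Local Operators Become Scalar on Narrow Bands

**Lemma 7.** *Let $F$ be a random kernel on $\mathbb Z^n$, with bounded entries supported on finitely many diagonals. Suppose that its law is invariant and ergodic under $2^k\mathbb Z^n$ for all $k\ge k_0$. Let $F_b=S_bFS_b^\top$ and $\alpha_b=\mathbb EF_b(0,0)$. Then*
$$2^{-nk}\sum_{b\in\mathcal B_k}\mathbb E\sum_v\big|(F_b-\alpha_b\mathrm{Id})(0,v)\big|^2\longrightarrow0 .$$

*Proof.* Write $\|A\|^2=\sum_v|A(0,v)|^2$. We begin in dimension $n=1$, with deterministic kernels $A=W_\lambda C$. Here $W_\lambda$ is the multiplication by $e^{i\lambda u}$, and $C$ is a convolution with complex taps in $[-R,R]$. We take $R$ larger than the length of the filters.

Each block $S_aAS_{a'}^\top$ has the form $W_{2\lambda}C'$, where $C'$ again has its taps in $[-R,R]$. By orthogonality, $\|A\|^2=\frac12\sum_{a,a'}\|S_aAS_{a'}^\top\|^2$. Hence
$$\tfrac12\big(\|A_0\|^2+\|A_1\|^2\big)\le\|A\|^2 . \tag{10}$$

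*Step 1: the case of equality.* Suppose that $C\ne0$ and that (10) is an equality. The off-diagonal blocks vanish, so $AS_a^\top=S_a^\top A_a$. Applying this to the Dirac mass at $0$ gives trigonometric polynomials $y_a$ such that
$$\hat C(\theta-\lambda)\,m_a(\theta-\lambda)=m_a(\theta)\,y_a(2\theta),\qquad a=0,1. \tag{11}$$
Let $\varrho=|m_0/m_1|$, which satisfies $\varrho(\theta+\pi)=1/\varrho(\theta)$. By (11), the ratio $\varrho(\theta-\lambda)/\varrho(\theta)$ is $\pi$-periodic outside a finite set. A shift by $\pi$ also inverts it, so it equals $1$.

Hence $|m_0(\theta-\lambda)|=|m_0(\theta)|$ for all $\theta$. Since $\pi$ is the only zero of $m_0$, we get $\lambda\in2\pi\mathbb Z$. Equation (11) then reads $\hat C(\theta)=y_a(2\theta)$. So $C$ has only even taps, and $C_a$ has the taps $C(2\,\cdot)$.

*Step 2: non-dyadic frequencies.* By Step 1 and compactness, (10) holds with a factor $1-c<1$ on the right, uniformly over the $\lambda$ at distance at least $\pi/2$ from $2\pi\mathbb Z$. Call $\lambda$ dyadic if $2^k\lambda\in2\pi\mathbb Z$ for some $k$. If $\lambda$ is not dyadic, the distance from $2^k\lambda$ to $2\pi\mathbb Z$ is at least $\pi/2$ infinitely often, because it doubles while it is smaller. The average of $\|A_b\|^2$ over $\mathcal B_k$ then tends to $0$.

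*Step 3: the frequency $0$.* Fix $l$ with $2^l>R$, and consider the nonnegative quadratic form
$$\mathcal L(C)=\|C\|^2-2^{-l}\sum_{c\in\mathcal B_l}\|C_c\|^2 .$$
By Step 1, it vanishes only if all the taps of $C$ lie in $2^l\mathbb Z$. Its kernel therefore consists of the multiples of $\mathrm{Id}$. In finite dimension, $\mathcal L(C)$ then dominates a constant times the squared distance from $C$ to these multiples.

The average of $\|C_b\|^2$ over $\mathcal B_k$ is nonincreasing in $k$, so it converges. Hence the average of $\mathcal L(C_b)$ tends to $0$. So does the average squared distance from $C_b$ to the multiples of $\mathrm{Id}$.

*Step 4: random kernels.* Conditioning on the first $k_0$ letters of $b$ reduces the lemma to $k_0=0$. By linearity, it suffices to treat a translation $T^r$, and a kernel $\mathrm{diag}(f)\,T^r$ where $f$ is a centered stationary field.

In dimension $n$, $(W_\lambda T^r)_b$ is a tensor product of one-dimensional kernels of norm at most $1$, indexed by independent uniform words. Step 3 therefore settles the case of $T^r$. For $F=\mathrm{diag}(f)\,T^r$, we have
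$$\mathbb E\|F_b\|^2=\int\|(W_\lambda T^r)_b\|^2\,d\nu(\lambda),$$
where $\nu$ is the spectral measure of $f$. An atom of $\nu$ at a point whose coordinates are all dyadic would give a nonconstant function invariant under some $2^k\mathbb Z^n$. So $\nu$-almost every $\lambda$ has a non-dyadic coordinate. Step 2 and dominated convergence complete the proof. ∎

## E Proofs of Theorems 2 and 3 and Corollary 4

### E.1 Two Preliminaries

**Periodization.** Fix $k$, and let $L\to\infty$ along multiples of $2^k$. Let $\Pi_b^L$ be the periodized projectors on $\mathbb R^\Lambda$. They are mutually orthogonal, they sum to the identity, and their ranks are $w_bd+o(d)$. For $g\in\mathcal H$, with the Euclidean norm on $\mathbb R^\Lambda$,
$$\mathbb E\|\Pi_b^Lg_\Lambda-(\Pi_bg)_\Lambda\|^2=o(d). \tag{12}$$

For packets, and for any finite convolution, the two vectors agree outside a boundary layer of bounded width. For Fourier bands, approximate $1_{\Delta_b}$ by a trigonometric polynomial $\phi$ in $L^2(\nu)$, where $\nu$ is the spectral measure of $g$. The expected periodogram of $g_\Lambda$, viewed as a measure, converges weakly to $\nu$. Also, $|1_{\Delta_b}-\phi|^2$ is continuous $\nu$-almost everywhere. The squared error per site due to this approximation thus tends to $\int|1_{\Delta_b}-\phi|^2d\nu$ in both terms of (12), and this integral is arbitrarily small.

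**Lemma 8.** *Let $A,A'$ be square-integrable vectors of $\mathbb R^m$, and let $\mathcal G$ be a $\sigma$-field. Let $Z$ be a standard Gaussian vector independent of $(A,A',\mathcal G)$. If $\mathbb E\|A-A'\|^2\le m\sigma^2\rho^2$, then*
$$h(A+\sigma Z\,|\,\mathcal G)\le h(A'+\sigma Z\,|\,\mathcal G)+m(\rho+\rho^2/2).$$

*Proof.* We may assume $\rho>0$. Write $\sigma Z=\sigma_1Z_1+\sigma_2Z_2$, with $Z_1,Z_2$ independent, $\sigma_1^2=\sigma^2/(1+\rho)$ and $\sigma_2^2=\sigma^2\rho/(1+\rho)$. Conditionally on $\mathcal G$, the data processing inequality gives
$$\begin{aligned}h(A+\sigma Z)-h(\sigma Z)&\le I\big(A,A';\ A'+\sigma_1Z_1,\ A-A'+\sigma_2Z_2\big)\\&\le h(A'+\sigma_1Z_1)-h(\sigma_1Z_1)+\frac{\mathbb E\|A-A'\|^2}{2\sigma_2^2}.\end{aligned}$$
Moreover, $h(A'+\sigma_1Z_1)\le h(A'+\sigma Z)$. After averaging over $\mathcal G$, the total error is at most $\frac m2\log(1+\rho)+\frac m2\rho(1+\rho)$. ∎

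### E.2 Upper Bound on the Entropy

By (4) and Jensen's inequality, $H_k$ is nonincreasing, and it is at least $H_\infty=\frac12\int\log(2\pi eV)$. The functions $\log^+V_k$ are uniformly integrable, because $\int V_k\le\mathbb E[x(0)^2]$. The reverse Fatou lemma then gives $H_k\to H_\infty$.

Suppose that $h(x)>-\infty$, and consider the model (2) with arbitrary variances $s_b>0$. By (12) and the Lipschitz property of $\psi_b$, the total mean squared prediction error of the periodized band $b$ is at most $w_b\hat v_bd+o(d)$. For Fourier bands, we use here that projecting the prediction on the band can only reduce its error. Hence
$$0\le\limsup_{L\to\infty}\frac1d\mathrm{KL}(p_L\|q_L)\le\frac12\sum_bw_b\Big(\log(2\pi s_b)+\frac{\hat v_b}{s_b}\Big)-h(x). \tag{13}$$

Lipschitz functions of finitely many samples are dense in the $L^2$ space generated by the earlier bands. So $\hat v_b$ can be made arbitrarily close to $v_b$. Letting $s_b\downarrow\hat v_b\downarrow v_b$ in (13) gives $h(x)\le H_k$, and therefore
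$$h(x)\le H_\infty. \tag{14}$$
This inequality is trivial if $h(x)=-\infty$. If $h(x)>-\infty$, it shows that $V>0$ almost everywhere, which completes the proof of Theorem 1.

### E.3 Lower Bound on the Entropy

We now prove that $h(x)\ge H_\infty$. We may assume that $V>0$ almost everywhere, since otherwise $H_\infty=-\infty$. Proposition 6 then applies. Let $Z$ be an independent standard white noise, and fix $\sigma>0$ and $k$.

**Chain rule.** Let $y_b=\Pi_b^L(\Pi_bx)_\Lambda$ and $Z_b=\Pi_b^LZ_\Lambda$. The vector $y_b$ is $\mathcal F_{b^+}$-measurable. By (12), $\mathbb E\|x_\Lambda-\sum_by_b\|^2=o(d)$.

We apply Lemma 8 given $z$, and then the chain rule over the ranges of the $\Pi_b^L$. Conditioning further on $\mathcal F_{b^-}$ can only decrease the term of the band $b$. This gives
$$h(x_\Lambda+\sigma Z_\Lambda)\ge\sum_{b\in\mathcal B_k}h(y_b+\sigma Z_b\,|\,\mathcal F_{b^-})-o(d), \tag{15}$$
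where each entropy is computed in the range of $\Pi_b^L$.

**Comparison with white noise.** Given $\mathcal F_{b^-}$, the vector $y_b$ is a translate of $v_b^{1/2}\,\Pi_b^L(\Pi_b\xi_k)_\Lambda$. We compare the latter with $y_b'=v_b^{1/2}\,\Pi_b^L(\Pi_b\xi)_\Lambda$. Their mean squared distance is at most $w_bd\,\sigma^2\rho_b^2$, where
$$\rho_b^2=\frac{v_b}{\sigma^2}\cdot\frac{\|\Pi_b(\xi_k-\xi)\|^2}{w_b}.$$

By Proposition 6, $y_b'$ is independent of $\mathcal F_{b^-}$ given $z$. By (12), its mean squared distance to $v_b^{1/2}\,\Pi_b^L\xi_\Lambda$ is $o(d)$. Given $z$, this last vector is white and Gaussian in the range of $\Pi_b^L$, with variance $v_b$. Two applications of Lemma 8 yield
$$\liminf_{L\to\infty}\frac{h(y_b+\sigma Z_b|\mathcal F_{b^-})}{w_bd}\ge\max\Big\{\tfrac12\log\big(2\pi e(v_b+\sigma^2)\big)-\rho_b-\tfrac12\rho_b^2,\ \ \tfrac12\log(2\pi e\sigma^2)\Big\}.$$
The second term of the maximum is the entropy of the noise alone.

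**Limits.** View $\rho_b$ as a step function on $(0,1]$. It tends to $0$ in measure as $k\to\infty$, because $V_k\to V$ and $\sum_b\|\Pi_b(\xi_k-\xi)\|^2\to0$. Inserting the last bound in (15) and applying Fatou's lemma gives
$$h(x+\sigma Z)\ge\frac12\int_0^1\log\big(2\pi e(V+\sigma^2)\big)\,dt\ge H_\infty .$$

The entropy rate is an infimum over boxes. So $h(x_\Lambda+\sigma Z_\Lambda)\ge dH_\infty$ for every $L$ and $\sigma$. For fixed $L$, the divergence to a standard Gaussian is lower semicontinuous, and second moments converge as $\sigma\to0$. Hence $\limsup_{\sigma\to0}h(x_\Lambda+\sigma Z_\Lambda)\le h(x_\Lambda)$. We conclude that $h(x)\ge H_\infty$. Together with (14), this proves Theorem 2. ∎

Theorem 3 follows from (13) with $s_b=\hat v_b$, from Theorem 2, and from the chain rule for the Kullback-Leibler divergence. ∎

### E.4 Proof of Corollary 4

Each $x_j$ inherits the ergodicity assumption from $x$. Each $v_b$ is an infimum of errors of local Lipschitz predictors, and each such error converges as $j\to\infty$. Therefore $\limsup_jE_k(x_j)\le E_k(x_\infty)$.

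Given $\varepsilon>0$, Theorem 2 provides $k$ with $E_k(x_\infty)<\varepsilon$. Then $E_k(x_j)<\varepsilon$ for all but finitely many $j$. We apply Theorem 2 to the remaining $x_j$, and use that $E_k$ is nonincreasing in $k$. ∎

## F Proof of Theorem 5

We may assume that $\mathbb E[\bar x|y]=0$. Let $X_i\in\mathbb R^B$ be the patches, and let $\Gamma_i=\mathbb E\|X_i\|^2/B$. The average of the $\Gamma_i$ is $\Gamma$. Let $\theta_{i,1},\dots,\theta_{i,B}$ be the rows of the rotation of the patch $i$, and let $Y_{i,l}=\langle\theta_{i,l},X_i\rangle$.

We reveal the pairs $(\theta_{i,l},Y_{i,l})$ in rounds $l=1,\dots,B$, going through all the patches in each round. Let $\mathcal G_{i,l}$ be generated by $y$ and the pairs revealed before $(i,l)$. Given $\mathcal G_{i,l}$ and $\bar x$, the vector $\theta_{i,l}$ is uniform on the unit sphere of a subspace of dimension $D=B-l+1$. This subspace carries $\Sigma_{i,l}=\mathrm{Cov}(X_i|\mathcal G_{i,l})$. Set
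$$\gamma_{i,l}=D^{-1}\mathrm{Tr}\,\Sigma_{i,l},\qquad\bar\gamma_{i,l}=D^{-1}\mathrm{Tr}\,\mathrm{Cov}(X_i|\mathcal G_{1,l}).$$

**Monotonicity.** The sequence $\bar\gamma_{i,1},\gamma_{i,1},\bar\gamma_{i,2},\gamma_{i,2},\dots$ is a supermartingale. Indeed, conditioning reduces variances on average, and revealing a uniform direction removes on average at least a fraction $1/D$ of the trace.

Let $a_l$ and $a_l'$ be the averages over $i$ of $\mathbb E\log\bar\gamma_{i,l}$ and $\mathbb E\log\gamma_{i,l}$. Jensen's inequality gives
$$\log\Gamma\ge a_1\ge a_1'\ge a_2\ge\dots\ge a_B'\ge-\log\mathcal I. \tag{16}$$
For the last inequality, condition $Y_{i,B}$ further on $O$ and on all the other coordinates, and apply the Cramér-Rao inequality. The resulting Fisher information has mean $\mathbb E\|\nabla_{X_i}\log p\|^2/B$, whose average over $i$ is $\mathcal I$.

**The model.** Let $l_m$ be the first index of the band $m$. For $l$ in this band, $q_O$ draws $Y_{i,l}$ with mean $\langle\theta_{i,l},\mathbb E[X_i|\mathcal G_{1,l_m}]\rangle$ and variance $\bar\gamma_{i,l_m}$. Averaging over $O$ and telescoping with (16), we obtain
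$$-\frac1d\,\mathbb E\log q_O=\frac12\log(2\pi e)+\frac1{2M}\sum_ma_{l_m}\le\frac12\log(2\pi e)+\frac1{2B}\sum_la_l'+\frac{\log\kappa}{2M}. \tag{17}$$

**The entropy.** Consider the centered law of $Y_{i,l}$ given $(\mathcal G_{i,l},\theta_{i,l})$. Let $\mathcal W_{i,l}$ be its expected squared Wasserstein-2 distance to $\mathcal N(0,\gamma_{i,l})$, and let $\mathcal W$ be the average of the $\mathcal W_{i,l}$.

By convexity, two laws convolved with $\mathcal N(0,\sigma^2)$ have a divergence at most $W_2^2/(2\sigma^2)$. Hence
$$h(Y_{i,l}+\sigma Z\,|\,\mathcal G_{i,l},\theta_{i,l})\ge\tfrac12\,\mathbb E\log\big(2\pi e(\gamma_{i,l}+\sigma^2)\big)-\frac{\mathcal W_{i,l}}{2\sigma^2}.$$
By the chain rule, the sum of the left-hand sides is at most $h(\bar x+\sigma Z|y)$. By de Bruijn's identity, this is at most $h(\bar x|y)+d\sigma^2\mathcal I/2$. Comparing with (17) and optimizing over $\sigma$ gives
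$$\frac1d\,\mathbb E\,\mathrm{KL}\big(p(\cdot|y)\,\|\,q_O(\cdot|y)\big)\le\frac{\log\kappa}{2M}+\sqrt{\mathcal I\,\mathcal W}. \tag{18}$$
It remains to prove that $\mathcal W\le C\,\Gamma B^{-1/8}$.

**Random projections.** We use Theorem 1 of Reeves (2017), in the case of one projection. Let $R\in\mathbb R^D$ be centered with covariance $\Sigma$, and set
$$\gamma=\frac{\mathrm{Tr}\,\Sigma}D,\qquad\alpha=\frac{\mathbb E\big|\|R\|^2-\mathrm{Tr}\,\Sigma\big|}D,\qquad\delta=\frac{\|\Sigma\|_F}D\in\big[\gamma D^{-1/2},\gamma\big].$$
For an independent $\Theta\sim\mathcal N(0,\mathrm{Id}/D)$, that theorem gives
$$\mathbb E\,W_2^2\big(\mathrm{Law}(\langle\Theta,R\rangle\,|\,\Theta),\ \mathcal N(0,\gamma)\big)\le40\big(\alpha+\sqrt{\gamma\delta}+\gamma^{1/5}\delta^{4/5}\big).$$
The last term is at most $\sqrt{\gamma\delta}$. Replacing $\Theta$ by $\Theta/\|\Theta\|$ changes the projection by at most $2\gamma/D\le2\sqrt{\gamma\delta}$ in mean square.

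We apply this conditionally on $\mathcal G_{i,l}$, to $R=X_i-\mu$ with $\mu=\mathbb E[X_i|\mathcal G_{i,l}]$. We obtain
$$\mathcal W_{i,l}\le C\,\mathbb E\big[\alpha_{i,l}+\sqrt{\gamma_{i,l}\,\delta_{i,l}}\big],\qquad\text{and also}\qquad\mathcal W_{i,l}\le2\,\mathbb E\gamma_{i,l}\le2\Gamma_i, \tag{19}$$
where the second bound comes from the independent coupling.

**Bound on $\delta$.** By linear regression, revealing $Y_{i,l}$ reduces the expected trace of $\Sigma=\Sigma_{i,l}$ by at least $\|\Sigma\theta\|^2/\langle\theta,\Sigma\theta\rangle$. On the sphere, $\mathbb E_\theta\|\Sigma\theta\|^4\le3(\mathbb E_\theta\|\Sigma\theta\|^2)^2$. The Cauchy-Schwarz and Hölder inequalities then give
$$\mathbb E_\theta\frac{\|\Sigma\theta\|^2}{\langle\theta,\Sigma\theta\rangle}\ge\frac{(\mathbb E_\theta\|\Sigma\theta\|)^2}{\mathbb E_\theta\langle\theta,\Sigma\theta\rangle}\ge\frac{\|\Sigma\|_F^2}{3\,\mathrm{Tr}\,\Sigma}.$$
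The expected reductions sum to at most $B\Gamma_i$, and $\mathbb E\,\mathrm{Tr}\,\Sigma_{i,l}\le B\Gamma_i$. By the Cauchy-Schwarz inequality,
$$\frac1B\sum_l\mathbb E\|\Sigma_{i,l}\|_F\le\sqrt{3B}\;\Gamma_i . \tag{20}$$

**Bound on $\alpha$.** Let $l\geq2$. Given $X_i$, the $\mathcal G_{i,l}$-measurable statistic $\frac B{l-1}\sum_{l'<l}Y_{i,l'}^2$ has mean $\|X_i\|^2$ and variance at most $2\|X_i\|^4/(l-1)$. Hence
$$\mathbb E\Big|\|X_i\|^2-\mathbb E\big[\|X_i\|^2\,\big|\,\mathcal G_{i,l}\big]\Big|\le2\sqrt{2/(l-1)}\;B\Gamma_i .$$
We also have $\|R\|^2=\|X_i\|^2-2\langle R,\mu\rangle-\|\mu\|^2$, and $\mathbb E|\langle R,\mu\rangle|\le\mathbb E\big[\|\Sigma_{i,l}\|_F^{1/2}\|\mu\|\big]$. Therefore
$$D\,\mathbb E\alpha_{i,l}\le2\sqrt{2/(l-1)}\;B\Gamma_i+2\big(B\Gamma_i\,\mathbb E\|\Sigma_{i,l}\|_F\big)^{1/2}. \tag{21}$$

**Conclusion.** Let $\epsilon=B^{-1/8}$. For the rounds with $\min(l-1,D)\ge\epsilon B$, we use the first bound in (19), together with (20) and (21). The other rounds form a fraction at most $3\epsilon$, and we use the second bound in (19). This gives
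$$\frac1B\sum_l\mathcal W_{i,l}\le C\,\Gamma_i\big(\epsilon+\epsilon^{-3/2}B^{-1/2}+\epsilon^{-1}B^{-1/4}\big)\le C'\,\Gamma_i\,B^{-1/8}.$$
Averaging over $i$ and inserting the result in (18) proves Theorem 5. ∎
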